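\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{\underline{Remark}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{An Elementary Proof of the False-Alarm Formula for\\
Standard Condition Number Detection with Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard condition number (SCN) of a whitened sample covariance matrix is a
scale-invariant statistic for detecting a signal in colored noise. For complex
Gaussian data with $m$ sensors, $n\ge m$ training samples and $p\ge m$ sensing
samples, Udupitiya, Atapattu, Dharmawansa, Tellambura and Debbah used the
orthogonal polynomial method to write its null distribution as a single
integral. We derive this formula from the classical Jacobi eigenvalue density
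using only the Vandermonde determinant and Euler's beta integral. The proof
covers all $n,p\ge m$ and determines every constant. It shows that one factor of
the printed formula must be corrected when $n>m$. It also evaluates the
determinant in that formula as a product, which gives the false-alarm
probability as a finite sum of Gauss hypergeometric functions for all
$n,p\ge m$. For completeness, we prove the companion multiple-integral formula
for a rank-one signal, with a corrected constant.
\end{abstract}

\begin{IEEEkeywords}
Standard condition number, false-alarm probability, whitening, Jacobi ensemble,
Vandermonde determinant.
\end{IEEEkeywords}

\section{Introduction}
A receiver that does not know its noise level needs a test statistic that is
insensitive to that level. One such statistic is the \emph{standard condition
number} (SCN), the largest eigenvalue of a sample covariance matrix divided by
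the smallest~\cite{zeng}. In colored noise, the matrix is first whitened with
noise-only training data. Setting the threshold then requires the SCN
distribution of a quotient of two Wishart matrices.

\emph{Without whitening}, exact SCN distributions are given
in~\cite{matthaiou,obando}. \emph{With whitening}, the largest eigenvalue is
analyzed in~\cite{chamain} and the SCN by Udupitiya \emph{et al.}~\cite{source}.
The main result of the latter paper, \cite[Th.~1]{source}, expresses the null
c.d.f.\ as a single integral involving determinants of order $n+p-2m$. Its proof
reduces the c.d.f.\ to a multiple integral and then appeals to the orthogonal
polynomial method~\cite{chamain,mehta}, without displaying that computation.
The method rests on the determinant formula for averaged products of
characteristic polynomials~\cite{brezin}, of which four proofs are collected
in~\cite{kratt}. One must then take its limit at coinciding points
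\cite[Prop.~5]{kratt}, insert a Selberg normalization constant, and use the
orthogonality, derivatives and series expansions of the Jacobi polynomials.

This paper replaces that machinery by one observation. The factors of the
integrand that depend on $n$ and $p$ can be absorbed into a single Vandermonde
determinant. When this determinant is expanded, its terms integrate directly to
the terms of the desired formula. The contributions are the following:
(i)~a complete elementary proof of \cite[Th.~1]{source} for all $n,p\ge m$, with
one factor corrected when $n>m$ (Theorem~\ref{th:1} and Appendix~A);
(ii)~a version of the formula with products in place of determinants, and from
it a closed form for all $n,p\ge m$ (Corollary~\ref{cor:1}); and
(iii)~a proof of the companion formula \cite[Th.~2]{source}, with a missing
constant restored (Theorem~\ref{th:2}). The claim of simplification
concerns~(i).

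The individual devices are known, and Lemma~\ref{lem:1} below is not claimed as
a new identity. In the language of Schur functions, our expansion is the dual
Cauchy identity. It was applied to characteristic polynomials by Bump and
Gamburd~\cite{bump} and, closest to our setting, by Santilli and
Tierz~\cite{santilli}, who include the Jacobi ensemble. The integral of one term
is a special case of Kadell's integral~\cite{kadell}, and Fyodorov and
Khoruzhenko \cite[Lemma~3]{fyodorov} evaluate that case through a determinant of
beta functions. The passage to complementary exponents is the particle--hole
transformation~\cite{borodin}, and~\eqref{eq:det} is an instance of
\cite[Lemma~3]{adc}. None of these results is assumed here. In the form we need,
each takes a few lines and requires no Schur functions.

\section{System Model and Signal Model}
We use the model of~\cite{source}, with $m$ sensors and independent zero-mean
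circular complex Gaussian snapshots. Throughout, $n,p\ge m$.

\subsubsection{Training Phase}
The sensors record $n$ snapshots with unknown covariance $\bm\Sigma\succ0$. Their
sample covariance is $\widehat{\bm\Sigma}$.

\subsubsection{Sensing Phase}
The sensors record $p$ snapshots with covariance $\mu\bm\Sigma$ under
$\mathcal H_0$ and $\mu\bm\Sigma+\rho\mathbf h\mathbf h^\dagger$ under
$\mathcal H_1$. Here $\mu>0$ is the mismatch factor, $\rho>0$ the signal power
and $\mathbf h\ne\mathbf0$ the channel. The sample covariance is
$\widehat{\mathbf S}$.

\subsubsection{Whitening}
The detector forms
$\widehat{\bm\Psi}=\widehat{\bm\Sigma}^{-1}\widehat{\mathbf S}$. Multiplying all
snapshots by $\bm\Sigma^{-1/2}$ preserves its eigenvalues. This operation turns
$p\widehat{\mathbf S}$ and $n\widehat{\bm\Sigma}$ into independent complex
Wishart matrices
\begin{equation}\label{eq:model}
\mathbf W_1\sim\mathcal{CW}_m(p,\mu\mathbf I_m+\gamma\mathbf v\mathbf v^\dagger),
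\qquad \mathbf W_2\sim\mathcal{CW}_m(n,\mathbf I_m),
\end{equation}
where $\|\mathbf v\|=1$, with $\gamma=0$ under $\mathcal H_0$ and
$\gamma=\rho\mathbf h^\dagger\bm\Sigma^{-1}\mathbf h$ under $\mathcal H_1$.

\section{Standard Condition Number (SCN) Detector}\label{sec:scn}
Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of
$\mu^{-1}\mathbf W_1\mathbf W_2^{-1}$. They are proportional to those of
$\widehat{\bm\Psi}$, so the statistic is
$\kappa(\widehat{\bm\Psi})=\lambda_m/\lambda_1$.

We write $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)=\det[x_j^{i-1}]$ for a vector of
any length, and $(a)_k=a(a+1)\cdots(a+k-1)$. Empty products and determinants
equal $1$.

The only input from random matrix theory is the classical complex matrix beta
law~\cite{james,khatri}. Under $\mathcal H_0$, the variables
$u_j=\lambda_j/(1+\lambda_j)$ have, on $0<u_1<\dots<u_m<1$, the density
\begin{equation}\label{eq:density}
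\mathcal K\,\Delta^2(\mathbf u)\prod_{j=1}^m u_j^{\beta}(1-u_j)^{\alpha},
\qquad
\mathcal K=\prod_{j=1}^m\frac{(n+p-j)!}{(m-j)!\,(n-j)!\,(p-j)!},
\end{equation}
where $\alpha=n-m$ and $\beta=p-m$. This is also the starting point
of~\cite{source}. For Theorem~\ref{th:2} only, we use the matrix form of the law.
Under $\mathcal H_0$, the sum
$\mathbf T=\mu^{-1}\mathbf W_1+\mathbf W_2\sim\mathcal{CW}_m(n+p,\mathbf I_m)$ is
independent of $\mathbf U=\mu^{-1}\mathbf T^{-1/2}\mathbf W_1\mathbf T^{-1/2}$.
The matrix $\mathbf U$ has eigenvalues $u_j$, and its law is invariant under
unitary conjugation.

\section{Detection Performance of the SCN}
Let $F_\kappa(t;\mathcal H_i)$ be the c.d.f.\ of $\kappa(\widehat{\bm\Psi})$ under
$\mathcal H_i$. At threshold $t$, the false-alarm and detection probabilities
are $1-F_\kappa(t;\mathcal H_0)$ and $1-F_\kappa(t;\mathcal H_1)$. Put
\[
\tau=np,\qquad r=\alpha+\beta,\qquad N=m-1,\qquad d=N+r-1.
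\]
For $t>1$ and $y>0$, define
\[
w(t,y)=\frac{(t-1)^{\tau-r-1}\,y^{\tau-\alpha-1}}{(y+1)^{\tau+1}(ty+1)^{\tau-r-1}},
\qquad
(e_k,\zeta_k)=
\begin{cases}
\Big(k-1,\ -\dfrac{y+1}{y(t-1)}\Big), & 1\le k\le\alpha,\\[8pt]
\Big(k-\alpha-1,\ \dfrac{t(y+1)}{t-1}\Big), & \alpha<k\le r.
\end{cases}
\]
Finally, let
\[
c_s=\frac{(-1)^s(m+1+s)!}{(s!)^2\,(d-s)!}\quad(0\le s\le d),
\qquad
C=(-1)^{\binom r2}\prod_{i=2}^m i!\,\prod_{i=0}^d\frac{(i!)^2}{(m+1+i)!}.
\]

\begin{theorem}\label{th:1}
Let $\mathbf W_1,\mathbf W_2$ be as in~\eqref{eq:model}, with $\gamma=0$,
$\mu>0$ and $n,p\ge m\ge1$. Then, for $t>1$,
\begin{equation}\label{eq:product}
F_\kappa(t;\mathcal H_0)=(-1)^{\beta N}\mathcal K\,C\int_0^\infty w(t,y)
\sum_{\mathbf s}\Delta(\mathbf s)\prod_{k=1}^r
c_{s_k}\binom{s_k}{e_k}\zeta_k^{\,s_k-e_k}\dd y,
\end{equation}
where the sum is over integer vectors $(s_1,\dots,s_r)$ with $e_k\le s_k\le d$.
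Equivalently, in the determinant form of~\cite{source},
\begin{equation}\label{eq:detform}
F_\kappa(t;\mathcal H_0)=K\int_0^\infty w(t,y)
\sum_{\mathbf j}\det\big[\mathcal U_i(e_k+j_k)\big]_{i,k=1}^r
\prod_{k=1}^r\frac{(m+2+e_k)_{j_k}(e_k-d)_{j_k}}{j_k!\,(e_k+1)_{j_k}}\,
\zeta_k^{\,j_k}\dd y,
\end{equation}
where $0\le j_k\le d-e_k$, \ $\mathcal U_i(s)=(m+2+s)_{i-1}(m+i-1-s)_{r-i}$, and
\begin{align*}
K&=(-1)^{\beta(\alpha+m-1)}\,\mathcal K\,A
\prod_{k=1}^r\frac{(m+1+e_k)!}{(e_k!)^2\,(d-e_k)!},\\
A&=\frac1{(m-1)!}\prod_{i=1}^r\frac{[(m-2+i)!]^2}{(2m+2i-2)!}
\prod_{i=0}^{m-2}\frac{i!\,(i+1)!\,(i+2)!}{(m+i+1)!}.
\end{align*}
For $r=0$, both sums equal $1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

\begin{theorem}\label{th:2}
Let $\mathbf W_1,\mathbf W_2$ be as in~\eqref{eq:model}, with $\gamma,\mu>0$ and
$n,p\ge m\ge2$. Put $\gamma_e=\gamma/\mu$ and $\delta=n+p+1-m$. Then, for $t>1$,
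\begin{equation}\label{eq:H1}
F_\kappa(t;\mathcal H_1)=\frac{\mathcal J}{(\delta)_{m-1}}
\int_0^\infty\!\int_{[\lambda_1,t\lambda_1]^{m-1}}
\big[\mathcal P_1+(m-1)\mathcal P_2\big]\dd\lambda_2\cdots{\rm d}\lambda_m\dd\lambda_1,
\end{equation}
where
\[
\mathcal J=\frac{\mathcal K}{\gamma_e^{m-1}(1+\gamma_e)^{p+1-m}},\qquad
\mathcal P_k=\frac{\lambda_k^\beta\,\Delta^2\big((\lambda_j)_{j\ne k}\big)}
{\big(1+\lambda_k/(1+\gamma_e)\big)^{\delta}}
\prod_{j\ne k}\frac{\lambda_j^\beta(\lambda_k-\lambda_j)}{(1+\lambda_j)^{n+p-1}}.
\]
\end{theorem}
\begin{IEEEproof}
We first rederive the eigenvalue density of~\cite{chamain}. With
$\eta=\gamma_e/(1+\gamma_e)$, the likelihood ratio of
$(\mathbf W_1,\mathbf W_2)$ is
$(1+\gamma_e)^{-p}\exp(\eta\,\mathbf v^\dagger\mathbf T^{1/2}\mathbf U\mathbf T^{1/2}\mathbf v)$.
The likelihood ratio $\Lambda$ of $\mathbf u$ is its conditional mean given
$\mathbf u$ under $\mathcal H_0$. By Sec.~\ref{sec:scn}, the quadratic form is
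conditionally distributed as $G\sum_j\omega_ju_j$. Here
$G=\mathbf v^\dagger\mathbf T\mathbf v$ is a standard gamma variable of shape
$n+p$, and $\bm\omega$ is independent of $G$ and uniform on the probability
simplex. Averaging over $G$ gives
$\Lambda=(1+\gamma_e)^{-p}\,\mathbb E\big(1-\eta\sum_j\omega_ju_j\big)^{-(n+p)}$.

For $f\in C^{m-1}[0,1]$ and distinct $u_j\in[0,1]$, the Hermite--Genocchi
formula~\cite{deboor} reads
\[
\mathbb E\,f^{(m-1)}\Big(\sum_j\omega_ju_j\Big)
=(m-1)!\sum_{k=1}^m\frac{f(u_k)}{\prod_{j\ne k}(u_k-u_j)}.
\]
Take $f(u)=(1-\eta u)^{-\delta}$, for which
$f^{(m-1)}(u)=\eta^{m-1}(\delta)_{m-1}(1-\eta u)^{-(n+p)}$. In terms of
$\bm\lambda$, the $k$th summand is
\[
\frac{(1+\lambda_k)^{n+p}}{\big(1+\lambda_k/(1+\gamma_e)\big)^\delta}
\prod_{j\ne k}\frac{1+\lambda_j}{\lambda_k-\lambda_j},
\]
and the null density~\eqref{eq:density} becomes
$\mathcal K\Delta^2(\bm\lambda)\prod_j\lambda_j^\beta(1+\lambda_j)^{-(n+p)}$.
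Hence the density under $\mathcal H_1$ is
$(m-1)!\,\mathcal J\sum_k\mathcal P_k/(\delta)_{m-1}$. Integrate it over
$\lambda_m\le t\lambda_1$. Removing the ordering of $\lambda_2,\dots,\lambda_m$
cancels $(m-1)!$, and $\mathcal P_2,\dots,\mathcal P_m$ then have equal inner
integrals by symmetry.
\end{IEEEproof}

\begin{remark}[Comparison with the Printed Formulas]\label{rem:1}
In \cite[Th.~1]{source}, the determinant is written inside the prefactor. It
depends on the indices $j_k$, so the sums must be read as acting on it, as
in~\eqref{eq:detform}. Its two blocks are our columns $k\le\alpha$ and
$k>\alpha$. With this reading there is one difference: the printed factor
$2^{\alpha(m+\beta)}$ should be $(t-1)^{\alpha(m+\beta)}$. For $n=m$ the formulas
coincide. For $n>m$ the printed expression equals
$(2/(t-1))^{\alpha p}F_\kappa(t;\mathcal H_0)$, which tends to $0$ as
$t\to\infty$ and so is not a c.d.f. In \cite[Th.~2]{source}, the terms
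$\mathcal P^A$ and $\mathcal P^B$ are our $\mathcal P_1$ and
$(m-1)\mathcal P_2$, and the factor $1/(\delta)_{m-1}$ is missing.
\end{remark}

\begin{remark}[Closed Form]
The authors of~\cite{source} note that general closed forms are tractable. They
state one under $\mathcal H_0$ for $n=m$, subject to $(p-m)(p+m-1)<2mp$, a
condition imposed to permit termwise integration. Formula~\eqref{eq:product}
shows that no such condition is needed, because the factor $\Delta(\mathbf s)$
removes every divergent term.
\end{remark}

\setcounter{theorem}{1}
\begin{corollary}\label{cor:1}
Under the assumptions of Theorem~\ref{th:1}, for $t>1$,
\begin{align*}
F_\kappa(t;\mathcal H_0)={}&(-1)^{\beta N}\mathcal K\,C
\sum_{\mathbf s}\Delta(\mathbf s)
\Bigg[\prod_{k=1}^r c_{s_k}\binom{s_k}{e_k}\Bigg]
(-1)^{\nu_1}t^{\nu_2}(t-1)^{\tau-r-1-\nu_1-\nu_2}\\
&\times B(a_1,a_2)\,{}_2F_1(\tau-r-1,\,a_1;\,a_1+a_2;\,1-t).
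\end{align*}
The sum is over vectors of \emph{distinct} integers with $e_k\le s_k\le d$, and
\[
\nu_1=\sum_{k\le\alpha}(s_k-e_k),\quad \nu_2=\sum_{k>\alpha}(s_k-e_k),\quad
a_1=\tau-\alpha-\nu_1,\quad a_2=\tau-\beta-\nu_2.
\]
\end{corollary}
\begin{IEEEproof}
Only distinct $s_k$ contribute to~\eqref{eq:product}. For these,
$\nu_1\le\alpha(d-\alpha+1)=\alpha(p-1)$ and likewise $\nu_2\le\beta(n-1)$. Thus
$a_1\ge mp>0$ and $a_2\ge mn>0$. The substitution $y=x/(1-x)$ turns
$\int_0^\infty w\prod_k\zeta_k^{s_k-e_k}\dd y$ into
\[
(-1)^{\nu_1}t^{\nu_2}(t-1)^{\tau-r-1-\nu_1-\nu_2}
\int_0^1\frac{x^{a_1-1}(1-x)^{a_2-1}}{(1+(t-1)x)^{\tau-r-1}}\dd x.
\]
This converges and is Euler's integral for ${}_2F_1$.
\end{IEEEproof}

\section{Numerical Checks}
The following exact evaluations test the constants and signs. They are not used
in the proofs.

For $(m,n,p)=(1,2,1)$ we have $\kappa=1$, so the c.d.f.\ equals $1$ for $t>1$.
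Formula~\eqref{eq:product} gives $2\int_0^\infty(1+y)^{-3}\dd y=1$. The
uncorrected formula discussed in Remark~\ref{rem:1} gives $2/(t-1)$.

For $(m,n,p)=(2,3,3)$ we have $(c_0,c_1,c_2)=(3,-24,30)$ and $C=-1/2160$. The
right side of the key identity~\eqref{eq:key} is then
$(z_2-z_1)\big[\tfrac1{30}-\tfrac1{12}(z_1+z_2)+\tfrac13z_1z_2\big]$. This equals
its left side, $(z_2-z_1)\int_0^1(1-x)^2(x-z_1)(x-z_2)\dd x$.

\section{Conclusion}
For complex Gaussian data and all $n,p\ge m$, the null distribution of the
whitened SCN follows from expanding one Vandermonde determinant and integrating
its terms with the beta integral. The argument proves the formula
of~\cite{source}, with one factor corrected, and evaluates its determinants as
products. The product form in turn allows the last integration to be carried out
term by term.

\section*{Appendix A (Proof of Theorem 1)}
For $\mathbf z=(z_1,\dots,z_r)$, define the polynomial
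\[
I(\mathbf z)=\frac1{N!}\int_{[0,1]^N}\Delta^2(\mathbf x)
\prod_{j=1}^N\Big[(1-x_j)^2\prod_{k=1}^r(x_j-z_k)\Big]\dd\mathbf x,
\]
with $I=1$ if $N=0$.

\emph{1) Change of variables.}
As in~\cite{source}, we integrate over $\lambda_1=y$ last. Put
\[
a=\frac y{1+y},\qquad b=\frac{ty}{1+ty},\qquad
L=b-a=\frac{(t-1)y}{(1+y)(1+ty)}.
\]
Then $\zeta_k=(b-1)/L$ for $k\le\alpha$ and $\zeta_k=b/L$ for $k>\alpha$. Given
$u_1=a$, the event $\kappa\le t$ says that the other $N$ variables
in~\eqref{eq:density} lie in $[a,b]$. Remove their ordering, which introduces
$1/N!$, and substitute $u=b-Lx$ in each of them:
\[
u-a=L(1-x),\qquad u^\beta(1-u)^\alpha=(-1)^\beta L^r\prod_{k=1}^r(x-\zeta_k).
\]
The total power of $L$ is $N(N-1)+N(r+3)=\tau-r-1-\alpha\beta$. Since
$a^\beta(1-a)^\alpha L^{\tau-r-1}\dd a=w(t,y)\dd y$, we obtain
\begin{equation}\label{eq:reduced}
F_\kappa(t;\mathcal H_0)=(-1)^{\beta N}\mathcal K
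\int_0^\infty w(t,y)\,L^{-\alpha\beta}I(\bm\zeta)\dd y.
\end{equation}

\emph{2) Expansion.}
\begin{lemma}[Vandermonde Expansion]\label{lem:1}
As polynomials in $\mathbf z$,
\begin{equation}\label{eq:key}
\Delta(\mathbf z)\,I(\mathbf z)=C\sum_{\mathbf s\in\{0,\dots,d\}^r}
\Delta(\mathbf s)\prod_{k=1}^r c_{s_k}z_k^{s_k}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The integrand on the left contains the factor
\[
\Delta(\mathbf z)\Delta(\mathbf x)\prod_{j,k}(x_j-z_k)=\Delta(\mathbf z,\mathbf x)
=\sum_{(\mathbf s,\mathbf q)}\sigma\prod_k z_k^{s_k}\prod_j x_j^{q_j},
\]
where $(\mathbf s,\mathbf q)$ runs over the permutations of $(0,\dots,d)$ and
$\sigma$ is its sign. The remaining factor is
\[
\Delta(\mathbf x)\prod_j(1-x_j)^2
=\det\big[x_j^i(1-x_j)^{m-i}\big]_{0\le i<N,\ 1\le j\le N},
\]
because $x^i(1-x)^{N-1-i}$ equals $x^i$ plus higher powers of degree less
than $N$. Multiply column $j$ by $x_j^{q_j}$ and integrate it over $x_j$. The
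beta integral gives
\[
\int_0^1x^{q+i}(1-x)^{m-i}\dd x=(m-i)!\,(q+1)_i\,g_q,
\qquad g_q=\frac{q!}{(m+1+q)!}.
\]
Since $(q+1)_i$ is monic of degree $i$ in $q$, we have
$\det[(q_j+1)_i]=\Delta(\mathbf q)$. So the permutation $(\mathbf s,\mathbf q)$
contributes
\begin{equation}\label{eq:term}
\frac1{N!}\Big(\prod_{i=2}^m i!\Big)\,\sigma\Delta(\mathbf q)
\prod_j g_{q_j}\prod_k z_k^{s_k}.
\end{equation}
To express this through $\mathbf s$ alone, put $R=\prod_{j,k}(q_j-s_k)$. Then
\begin{align*}
\Delta(\mathbf s)\Delta(\mathbf q)R&=\Delta(\mathbf s,\mathbf q)
=\sigma\prod_{i=0}^d i!,\\
(-1)^{\binom r2}\Delta^2(\mathbf s)R
&=\prod_k\prod_{\substack{0\le i\le d\\ i\ne s_k}}(i-s_k)
=\prod_k(-1)^{s_k}s_k!\,(d-s_k)!.
\end{align*}
Dividing the first identity by the second gives
\[
\sigma\Delta(\mathbf q)=(-1)^{\binom r2}\Delta(\mathbf s)\prod_{i=0}^d i!\,
\prod_k\frac{(-1)^{s_k}}{s_k!\,(d-s_k)!}.
\]
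Also $\prod_jg_{q_j}=\prod_{i=0}^dg_i\big/\prod_kg_{s_k}$.
Hence~\eqref{eq:term} equals
$(C/N!)\,\Delta(\mathbf s)\prod_kc_{s_k}z_k^{s_k}$. Each $\mathbf s$ with
distinct entries occurs with $N!$ vectors $\mathbf q$, and
$\Delta(\mathbf s)=0$ for every other $\mathbf s$.
\end{IEEEproof}

\emph{3) Extracting one coefficient.}
Set $\mathbf z=\bm\zeta+\bm\epsilon$ in~\eqref{eq:key} and compare the
coefficients of $\prod_k\epsilon_k^{e_k}$. We have
\[
\Delta(\mathbf z)=\Delta(\epsilon_1,\dots,\epsilon_\alpha)\,
\Delta(\epsilon_{\alpha+1},\dots,\epsilon_r)
\prod_{k\le\alpha<\ell}\big(L^{-1}+\epsilon_\ell-\epsilon_k\big).
\]
The product of the first two factors is homogeneous and contains
$\prod_k\epsilon_k^{e_k}$ with coefficient $1$. The last product and
$I(\mathbf z)$ therefore enter only through their constant terms. Using the
binomial theorem on the right of~\eqref{eq:key}, we get
\[
L^{-\alpha\beta}I(\bm\zeta)=C\sum_{\mathbf s}\Delta(\mathbf s)
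\prod_{k=1}^r c_{s_k}\binom{s_k}{e_k}\zeta_k^{\,s_k-e_k},
\qquad e_k\le s_k\le d.
\]
Substituting this into~\eqref{eq:reduced} proves~\eqref{eq:product}.

\emph{4) Rewriting in determinant form.}
It remains to check that~\eqref{eq:product} and~\eqref{eq:detform} agree term by
term when $s_k=e_k+j_k$. The determinant $\det[\mathcal U_i(s_k)]$ is alternating
and has degree at most $r-1$ in each $s_k$, so it is a constant multiple of
$\Delta(\mathbf s)$. At $s_k=m-2+k$, its entries $(2m+k)_{i-1}(i-k+1)_{r-i}$
vanish for $k>i$, and $\Delta(\mathbf s)=\prod_{i=1}^r(r-i)!$. The diagonal then
gives
\begin{equation}\label{eq:det}
\det[\mathcal U_i(s_k)]=D\,\Delta(\mathbf s),\qquad
D=\prod_{i=1}^r\frac{(2m+2i-2)!}{(2m+i-1)!}.
\end{equation}
From the definitions,
\begin{gather*}
AD=\prod_{i=m-1}^{d}\frac{(i!)^2}{(m+1+i)!}
\prod_{i=0}^{m-2}\frac{(i!)^2\,(i+2)!}{(m+1+i)!}=(-1)^{\binom r2}C,\\
c_{e+j}\binom{e+j}{e}=(-1)^e\,\frac{(m+1+e)!}{(e!)^2\,(d-e)!}\cdot
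\frac{(m+2+e)_j\,(e-d)_j}{j!\,(e+1)_j}.
\end{gather*}
The signs agree because
$\binom r2-\sum_ke_k=\binom r2-\binom\alpha2-\binom\beta2=\alpha\beta$. This
proves~\eqref{eq:detform}. \hfill$\blacksquare$

\end{document}
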